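\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cP}{\mathcal P}
\newcommand{\one}{\mathbf 1}
\newcommand{\Merge}{\operatorname{Merge}}

\title{A Reweight-and-Merge Framework for Class-wise Model Developmental Safety under the Cross-Entropy Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace*{-0.6in}

\begin{abstract}
Fine-tuning a classifier often improves it on average while making it worse on some classes. Model developmental safety forbids such regressions, and it has been pursued through non-convex constrained optimization, which gives approximately safe stationary points under regularity assumptions. We show that constrained training is unnecessary when the protected tasks are classes, the loss is cross-entropy, and the released model may combine checkpoints. Any new model can be merged with the old one, by solving one eigenvector problem, so that the result is no worse than the old model on every class and no worse than the new model on average. The average is weighted by the stationary distribution of the old model's confusion matrix. Merging leads to a reweighting algorithm whose every iterate satisfies the retention constraints exactly, whatever training routine is used. If that routine minimizes unconstrained weighted losses to within $\xi$, then after $T$ calls the target loss is at most the global constrained optimum plus $\xi+G/T$, where $G$ depends only on the old model. No convexity or constraint qualification is needed. These results use exact expectations, such as averages over the retention data. For fixed models with bounded log-probabilities and uniform weights, we also show that merging generalizes from polylogarithmically many examples per class in the number of classes. Lossless merging characterizes cross-entropy among smooth, strictly convex, decreasing losses of the true-class probability, and for the zero-one loss the best possible factor is $3/2$.
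\end{abstract}

\section{Introduction}

A deployed classifier is updated many times, usually to repair a weakness such as a rare class. Each update can damage classes that were already handled well, and a better average is little comfort to a user who depends on one of them. Li et al.~\cite{li2024} formalized the requirement that no protected task get worse, and named it \textbf{model developmental safety (MDS)}. In their application to CLIP models, each task is a class and each constraint bounds the cross-entropy of that class. They observed that a common penalty weight on the protected classes fails to achieve MDS, and they designed a constrained optimization method.

That method finds an $\epsilon$-KKT point in expectation after $O(\epsilon^{-7})$ iterations, provided the constraint gradients are non-degenerate along the trajectory. Later work reduced the complexity to $O(\epsilon^{-5})$~\cite{yang2025,chen2025}. Two basic questions remain. How much average performance must be given up to protect every class? And is finding the best safe model harder than ordinary training?

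The obstacle is that the class of a test input is unknown. If a model regresses on a recognizable group of inputs, one can send that group to the old model. A class cannot be rolled back in this way, and restoring its old score changes the loss of every other class through the softmax.

This paper shows that classes can nevertheless be rolled back. The tool is a duality between the two halves of the contrastive loss. The classification half normalizes over classes and couples them. The retrieval half normalizes over inputs, so each class has its own separate problem. We prove that any vector of retrieval losses can be matched, class by class, by the cross-entropy losses of one classifier. Our contributions are as follows. Throughout, tasks are classes, and the loss is cross-entropy unless we say otherwise.
\begin{itemize}[leftmargin=*]
\item We prove that class-wise safety costs nothing on average. Any new model can be merged with the old one so that no class regresses and the new model's average loss is retained, under the class weights for which the old model is balanced. If both models are balanced for these weights, the merged model matches the better of the two on every class (Theorem~\ref{thm:merge} and Corollary~\ref{cor:free}). For fixed models with bounded log-probabilities we give a finite-sample version that does not depend on model size (Theorem~\ref{thm:sample}).
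\item We reduce the constrained problem to unconstrained weighted training, for an arbitrary model family. Every iterate is exactly safe. Given a near-optimal unconstrained trainer, the target loss approaches the global constrained optimum at rate $O(1/T)$, up to the trainer's error. The rate is geometric against any model that is safe with a margin. The output merges at most one checkpoint per class (Theorem~\ref{thm:global}).
\item We give task-dependent heads and an unconstrained objective whose stationary points are all safe after a bias correction. We also give an exact unconstrained reformulation for a single network with free biases (Propositions~\ref{prop:heads} and~\ref{prop:single}).
\item We determine the scope of lossless merging. It fails for every other smooth, strictly convex, decreasing loss of the true-class probability. For the zero-one loss and balanced classifiers it holds up to a factor $3/2$, which is optimal (Theorems~\ref{thm:only} and~\ref{thm:acc}).
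\end{itemize}

\section{Related Work}

\textbf{Model developmental safety.} The penalty method of~\cite{li2024} and the methods in~\cite{yang2025,chen2025,liu2025} handle general stochastic constraints and return a single network. Their guarantees are local and approximate, and they require a constraint qualification. Our results are restricted to class-wise constraints. In exchange, safety is exact and needs no regularity condition. Other work reduces regressions empirically~\cite{yan2021} or certifies a given update~\cite{bala2026}.

\medskip\noindent\textbf{Constrained learning by reweighting.} Lagrangian reductions call an unconstrained learner repeatedly and mix its answers~\cite{chen2017,agarwal2018,cotter2019}. See~\cite{narasimhan2021,tian2021} for class-wise objectives and constraints. With $m$ bounded losses, multiplicative weights reaches tolerance $\gamma$ in $O(\gamma^{-2}\log m)$ calls. Over a wide range of parameters, this order is necessary for methods that mix oracle answers on general packing and covering problems~\cite{klein2015}. Cutting-plane methods have a better dependence on $\gamma$, but their bounds are at least linear in $m$. Our algorithm keeps every iterate feasible. It needs $O(\gamma^{-1}\log(m/\gamma))$ calls to come within $\gamma$ of any model that has safety margin $\gamma$, when the old model has bounded losses and is balanced for uniform weights.

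\medskip\noindent\textbf{Combining models.} Multi-group learning competes with the best model on each of many groups~\cite{rothblum2021,tosh2022}, and group-wise rollback is used in~\cite{globus2022}. There, group membership is a function of the input. Multiple-source adaptation combines predictors without knowing the source of an input~\cite{mansour2008}, but it uses the source densities and guarantees one common loss level. Ensembles of a pretrained and a fine-tuned CLIP model are studied in~\cite{wortsman2022,zhu2023}. In particular, Zhu et al.~\cite{zhu2023} use the stationary distribution of a soft confusion matrix to estimate a model's label bias. We use the same distribution as a weighting. We are not aware of an earlier class-wise guarantee like Corollary~\ref{cor:free}.

\medskip\noindent\textbf{Power control.} Our arguments adapt ideas from wireless communication. Perron vectors balance signal-to-interference ratios~\cite{zander1992}. Uplink--downlink duality separates a coupled beamforming problem into one problem per user~\cite{rashid1998,schubert2004}. Power updates started from a feasible point decrease monotonically and stay feasible~\cite{yates1995}. Here classification plays the part of the downlink and retrieval that of the uplink. Our contribution is this correspondence and its consequences for learning.

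\section{Notations and Preliminaries}

\textbf{Notations.} There are $K=m+1$ classes. Class $0$ is the target and classes $1,\dots,m$ are protected. Class $k$ has input distribution $P_k$ on a space $\mathcal X$, with expectation $\E_k$. These distributions are arbitrary. They may be population distributions or the empirical distributions of the retention data.

A \emph{score} is a measurable function $f:\mathcal X\to(0,\infty)$ such that $f$ and $\log f$ are integrable under every $P_j$. A \emph{model} $r=(r_0,\dots,r_m)$ consists of scores that sum to one at every input. Any softmax classifier with bounded logits, such as CLIP~\cite{radford2021}, is a model. Its loss on class $k$ is $L_k(r)=-\E_k\log r_k$. \emph{Re-biasing} a model means adding a constant to each logit. \emph{Weights} are row vectors $\mu\in(0,\infty)^K$. Inequalities between vectors hold entrywise, and $\one$ is the all-ones column vector.

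\medskip\noindent\textbf{The confusion matrix.} The soft confusion matrix $C(r)_{jk}=\E_jr_k$ has positive entries and its rows sum to one. We call $r$ \emph{$\mu$-balanced} if $\mu C(r)=\mu$. By the Perron--Frobenius theorem such weights exist and are unique up to scale. We call them the \emph{stationary weights} of $r$. The derivative of $\sum_j\mu_jL_j(r)$ with respect to the bias of class $k$ is $(\mu C(r))_k-\mu_k$. Hence, if the biases of a model are optimal for some class proportions, those proportions are its stationary weights.

\medskip\noindent\textbf{The retrieval loss.} For a score $f$ and weights $\mu$, define
\begin{equation}\label{eq:R}
u(f;\mu)=\sum_{j=0}^m\mu_j\E_jf,\qquad R_k(f;\mu)=-\E_k\log f+\log\frac{u(f;\mu)}{\mu_k}.
\end{equation}
Up to an additive constant, $R_k$ is the text-to-image half of the global contrastive loss~\cite{yuan2022} for the description of class $k$. It involves only one score, and it is unchanged when $f$ or $\mu$ is rescaled.

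\begin{lemma}\label{lem:basic}
For all weights $\mu$, scores $f$ and models $r$:
\begin{enumerate}[(a),noitemsep]
\item $R_k(f;\mu)\ge0$;
\item $R_k(r_k;\mu)=L_k(r)+\log\big((\mu C(r))_k/\mu_k\big)$, which equals $L_k(r)$ if $r$ is $\mu$-balanced;
\item $\sum_{k=0}^m\mu_kR_k(r_k;\mu)\le\sum_{k=0}^m\mu_kL_k(r)$.
\end{enumerate}
\end{lemma}
All proofs are given in Appendix~\ref{app}.

\section{A Merging Framework}

\subsection{Class-wise Model Developmental Safety}

We write $p$ for the old model and $c_k=L_k(p)$ for its losses. The following is the definition of~\cite{li2024}, specialized to our setting.

\begin{definition}[Class-wise MDS]
A model $q$ is \emph{safe} if $L_k(q)\le c_k$ for $k=1,\dots,m$. It is safe \emph{with margin} $\gamma\ge0$ if $L_k(q)\le c_k-\gamma$ for $k=1,\dots,m$.
\end{definition}

Given a family $\cP$ of models that contains $p$, the development problem is
\begin{equation}\label{eq:P}
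\mathrm{OPT}=\inf_{r\in\cP}\ L_0(r)\qquad\text{s.t.}\quad L_k(r)\le c_k,\quad k=1,\dots,m.
\end{equation}
For empirical distributions, these are the retention constraints of~\cite{li2024}. Our objective is the cross-entropy of the target class, whereas their CLIP experiments use a contrastive objective.

\subsection{Merging Models Class by Class}

Suppose that each class has been given a score $f_k$, possibly from a different model. Fix weights $\mu$, and put $u_k=u(f_k;\mu)$ and $A_{jk}=\mu_j\E_jf_k/u_k$. The matrix $A$ is positive and its columns sum to one. So there is a positive vector $v$, unique up to scale, with $Av=v$. We define $q=\Merge(f_0,\dots,f_m;\mu)$ by
\begin{equation}\label{eq:merge}
q_k(x)=\frac{(v_k/u_k)\,f_k(x)}{\sum_{j=0}^m(v_j/u_j)\,f_j(x)}.
\end{equation}
This is a softmax with logits $\log f_k$ and biases $\log(v_k/u_k)$.

\begin{thm}[Classification--Retrieval Duality]\label{thm:merge}
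For any scores $f_0,\dots,f_m$ and any weights $\mu$, the model $q=\Merge(f_0,\dots,f_m;\mu)$ satisfies
\[
L_k(q)\le R_k(f_k;\mu)\qquad\text{for every }k=0,\dots,m.
\]
Conversely, every model $r$ satisfies $L_k(r)=R_k(r_k;\mu)$ for all $k$ at its stationary weights $\mu$.
\end{thm}

Once the weights are fixed, each class can therefore choose its score without regard to the others. In particular, it can keep its old score.

\begin{cor}[Safety at No Average Cost]\label{cor:free}
Let $\mu$ be the stationary weights of the old model $p$, and let $r$ be any model. Let $f_k$ be whichever of $p_k$ and $r_k$ has the smaller value of $R_k(\cdot\,;\mu)$, and let $q=\Merge(f_0,\dots,f_m;\mu)$. Then
\[
L_k(q)\le L_k(p)\quad\text{for }k=0,\dots,m,\qquad\text{and}\qquad\sum_{k=0}^m\mu_kL_k(q)\le\sum_{k=0}^m\mu_kL_k(r).
\]
If $r$ is also $\mu$-balanced, then $L_k(q)\le\min\{L_k(p),L_k(r)\}$ for every $k$.
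\end{cor}

\noindent\textbf{Remark:} Nothing is assumed about how $r$ was trained. The price is a second forward pass at prediction time. For an example, let $P_0$ be uniform on $\{1,2\}$ and $P_1$ uniform on $\{2,3\}$. On the inputs $1,2,3$, let $p_0=(0.9,0.4,0.3)$ and $r_0=(0.7,0.6,0.1)$. Both models are balanced for uniform weights, and their class losses are about $(0.511,0.434)$ and $(0.434,0.511)$. The merged model has $q_0=(0.875,0.5,0.125)$ and losses of about $(0.413,0.413)$.

The choice of weights cannot be relaxed in general. If $p$ is the Bayes posterior under $\mu$, then any model that is no worse on all $K$ classes equals $p$ almost surely. Yet under any weights not proportional to $\mu$, another posterior has a strictly smaller average loss.

\medskip\noindent\textbf{Generalization Analysis.} We now let the $P_k$ be unknown population distributions. Fix models $p^1,\dots,p^N$ whose probabilities are all at least $e^{-B}$. Fix weights $\mu$ that sum to one, with smallest entry $\mu_{\min}$, and let $\eta=\epsilon/11$. We merge using two independent samples.
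\begin{enumerate}[leftmargin=*]
\item The \emph{candidates} for class $k$ are the scores $\min\{1,e^{-B+l\eta}p^i_k\}$, for $1\le i\le N$ and integers $0\le l\le2B/\eta$. On the first sample, discard those whose empirical value of $u(f;\mu)$ exceeds $(1+\eta)\mu_k$. Among the rest, let $f_k$ minimize the empirical mean of $-\log f$ on class $k$.
\item Let $\widehat M_{jk}$ be the mean of $f_k$ over the class-$j$ examples of the second sample. Solve $w=\one+e^{-5\eta}\widehat Mw$ and return $\hat q_k=w_kf_k/\sum_jw_jf_j$. If there is no positive solution, return $p^1$.
\end{enumerate}

\begin{thm}[Generalization of Merging]\label{thm:sample}
Let $\epsilon,\delta\in(0,1)$, and take $B\ge\max\{1,\log(1/(\epsilon\mu_{\min}))\}$. Suppose that each sample contains $n_k\ge n\mu_k/\mu_{\min}$ independent examples of class $k$, drawn independently of the models and the weights. There is a universal constant $c$ such that, if
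\[
n\ge\frac{cB^2}{\epsilon^2}\log\frac{KNB}{\epsilon\delta},
\]
then with probability at least $1-\delta$,
\[
L_k(\hat q)\le\min_{1\le i\le N}R_k(p^i_k;\mu)+\epsilon\qquad\text{for every }k=0,\dots,m.
\]
\end{thm}

\noindent\textbf{Remark:} If the old model is $\mu$-balanced and belongs to the list, no class regresses by more than $\epsilon$. The size of the networks does not enter the bound. For uniform weights the sample size per class is polylogarithmic in $K$ (for given log-probability bounds), although $K$ biases are fitted and each of them affects every class.

If the stationary weights are unknown or very uneven, nearly stationary weights can be found by simulating the old model's confusions.

\begin{lemma}\label{lem:weights}
Let $\epsilon\in(0,1/2]$, and suppose that examples of any class can be drawn on demand. With $O(K\epsilon^{-4}\log(K/\delta))$ examples in expectation, one can compute $\mu$ with $\sum_k\mu_k=1$ such that, with probability at least $1-\delta$, $\mu_{\min}\ge\epsilon/(2K)$ and $R_k(p_k;\mu)\le L_k(p)+4\epsilon$ for all $k$.
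\end{lemma}

Combining the two results, any old and new models with bounded log-probabilities can be merged from samples. With probability at least $1-2\delta$, no population class loss rises by more than $5\epsilon$, and the $\mu$-average exceeds that of the new model by at most $\epsilon$.

\section{Safe Development by Reweighting}

\subsection{The Algorithm}

Corollary~\ref{cor:free} spreads the gain of a new model over all classes. To solve~\eqref{eq:P}, we must pass the gains of the protected classes to the target. Algorithm~\ref{alg} lowers the weight of each protected class by exactly its surplus, measured on the logarithmic scale. By~\eqref{eq:R}, this can only reduce the retrieval loss of the other classes.

The routine $\textsc{Train}(\mu)$ may return any model. It is meant to be ordinary training on the weighted loss $\sum_{k=0}^m\mu_kL_k$. The outer loop has no step size or penalty parameter.

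\begin{algorithm}[t]
\caption{Reweight and merge for solving~\eqref{eq:P}}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Initialization:} let $\mu^1$ be the stationary weights of $p$ with $\mu^1_0=1$, and let $f^0_k=p_k$ for all $k$.
\For{$t=1,\dots,T$}
\State $r^t=\textsc{Train}(\mu^t)$.
\State For $k=0,\dots,m$, let $f^t_k$ be whichever of $f^{t-1}_k$ and $r^t_k$ has the smaller $R_k(\cdot\,;\mu^t)$.
\State Release $q^t=\Merge(f^t_0,\dots,f^t_m;\mu^t)$.
\State Set $\mu^{t+1}_0=1$ and $\mu^{t+1}_k=\mu^t_k\exp\big(R_k(f^t_k;\mu^t)-c_k\big)$ for $k=1,\dots,m$.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Convergence Analysis}

Define the Lagrangian of~\eqref{eq:P} and two constants determined by the old model:
\[
\Lambda(r;\mu)=L_0(r)+\sum_{k=1}^m\mu_k\big(L_k(r)-c_k\big),\qquad G=\sum_{k=1}^m(1+c_k)\mu^1_k,\qquad\bar c=1+\max_{1\le k\le m}c_k.
\]

\begin{thm}\label{thm:global}
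Let $V_t=R_0(f^t_0;\mu^t)$ in Algorithm~\ref{alg}.
\begin{enumerate}[(a)]
\item For any training routine, every $q^t$ is safe, $L_0(q^t)\le V_t$, and $L_0(p)\ge V_1\ge V_2\ge\cdots$.
\item For any training routine,
\[
L_0(q^T)\le\frac1T\sum_{t=1}^T\Lambda(r^t;\mu^t)+\frac GT.
\]
\item Suppose that $\sum_{k=0}^m\mu^t_kL_k(r^t)\le\inf_{r\in\cP}\sum_{k=0}^m\mu^t_kL_k(r)+\xi$ for every $t$. Then every $r^*\in\cP$ that is safe with margin $\gamma\ge0$ satisfies
\[
L_0(q^T)\le L_0(r^*)+\xi+G\min\Big\{\frac1T,\ e^{-\gamma T/\bar c}\Big\}.
\]
In particular, $L_0(q^T)\le\mathrm{OPT}+\xi+G/T$.
\end{enumerate}
\end{thm}

\noindent\textbf{Remark:} The family $\cP$ is arbitrary, and~\eqref{eq:P} may have a duality gap or no strictly feasible point. This is possible because $q^T$ need not lie in $\cP$: it combines at most $\min\{T+1,K\}$ checkpoints. Minimizing an unconstrained non-convex loss can itself be hard, and part (c) says that the constraints add only an outer loop to that task. Parts (a) and (b) hold for a local method such as SGD.

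If $p$ is balanced for uniform weights, then $G\le\bar cm$. For $\gamma>0$, about $(\bar c/\gamma)\log(\bar cm/\epsilon)$ calls then make the last term at most $\epsilon$. The constant $G$ is larger when the old model rarely predicts the target. The theorem is consistent with the failure of weighting reported in~\cite{li2024}, where all protected classes share one weight and no merging is done.

\subsection{Developmental Safety via Task-dependent Heads}

Li et al.~\cite{li2024} introduced task-dependent heads to improve the constant in their regularity assumption, which rules out infeasible stationary points. With the retrieval loss, suitable heads rule out such points by themselves.

Let $g_k(\cdot\,;\theta):\mathcal X\to\R^d$ be features that are bounded for each value of the backbone parameter $\theta$. Give class $k$ a head $a_k\in\R^d$ and the score $f_k(x)=p_k(x)\exp\langle a_k,g_k(x;\theta)\rangle$. Let $\mu$ be the stationary weights of $p$. For any coefficients $\nu_k>0$ and any additional backbone objective $F_0$, consider the unconstrained objective
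\[
F(\theta,a_0,\dots,a_m)=F_0(\theta)+\sum_{k=0}^m\nu_kR_k(f_k;\mu).
\]

\begin{prop}\label{prop:heads}
At every parameter value, $q=\Merge(f_0,\dots,f_m;\mu)$ satisfies
\[
L_k(q)-L_k(p)\le\langle a_k,\nabla_{a_k}F\rangle/\nu_k\qquad\text{for }k=0,\dots,m.
\]
In particular, $q$ is safe at every stationary point of $F$.
\end{prop}

These heads still evaluate the old model. When only one network may be deployed, the biases alone eliminate the constraints. For a model $r$, split $C=C(r)$ into blocks indexed by the target ($0$) and the protected classes ($+$). Let $D$ be diagonal with entries $e^{L_k(r)-c_k}$, $k=1,\dots,m$. Define the possibly infinite quantity
\begin{equation}\label{eq:Phi}
\Phi(r)=L_0(r)+\log\Big(C_{00}+\sum_{t\ge0}C_{0+}D\,(C_{++}D)^t\,C_{+0}\Big).
\end{equation}

\begin{prop}\label{prop:single}
If $\Phi(r)<\infty$, then some re-biasing $q$ of $r$ is safe and has $L_0(q)\le\Phi(r)$. If $r$ is safe, then $\Phi(r)\le L_0(r)$. Hence $\mathrm{OPT}=\inf_{r\in\cP}\Phi(r)$ whenever $\cP$ is closed under re-biasing.
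\end{prop}

\noindent\textbf{Remark:} Run the Markov chain $C$ from the target until it returns, and add up the regressions $L_k(r)-c_k$ of the protected classes it visits. The second term of~\eqref{eq:Phi} is the logarithm of the exponential moment of this sum. It bounds what the target must pay to compensate all the protected classes.

\section{Beyond Cross-Entropy}

We now ask whether the last statement of Corollary~\ref{cor:free} holds for other losses. Among smooth, strictly convex, decreasing losses of the true-class probability, it singles out cross-entropy.

\begin{thm}\label{thm:only}
Let $\phi:(0,1)\to\R$ be continuously differentiable and strictly convex, with $\phi'<0$. Suppose that for every two-class problem on two inputs, all weights $\mu$, and any two $\mu$-balanced models $p$ and $r$, some model $q$ satisfies $\E_k\phi(q_k)\le\min\{\E_k\phi(p_k),\E_k\phi(r_k)\}$ for $k=0,1$. Then $\phi(s)=b-a\log s$ for constants $a>0$ and $b$.
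\end{thm}

For the zero-one loss the same construction loses a constant factor. Call a deterministic classifier $g:\mathcal X\to\{0,\dots,m\}$ $\mu$-balanced if $\sum_j\mu_jP_j(g=k)=\mu_k$ for all $k$.

\begin{thm}\label{thm:acc}
Let $g^1,\dots,g^N$ be $\mu$-balanced classifiers, and let $e_k=\min_iP_k(g^i\ne k)$. Some randomized classifier, depending on $x$ only through $g^1(x),\dots,g^N(x)$, has error at most $\frac32e_k$ on every class $k$. For every even $K$ there is an example with $N=2$ and all $e_k>0$ in which every randomized classifier has error at least $(\frac32-\frac1K)e_k$ on some class $k$.
\end{thm}

\section{Conclusion}

Under cross-entropy, protecting every class costs nothing on average at the old model's stationary weights, and the constrained development problem reduces to a monotone sequence of weighted training problems. Both facts follow from a duality between classification and retrieval. The results are theoretical and have three limits. They give exact safety in cross-entropy, which does not imply safety in accuracy. The models in Corollary~\ref{cor:free} and Theorem~\ref{thm:global} evaluate several checkpoints. Finally, our finite-sample analysis covers merging and the initial weights, while Algorithm~\ref{alg} is analyzed with exact expectations.

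\begin{thebibliography}{99}\small
\bibitem{agarwal2018} A.~Agarwal, A.~Beygelzimer, M.~Dud\'{\i}k, J.~Langford, and H.~Wallach. A reductions approach to fair classification. In \emph{ICML}, 2018.
\bibitem{bala2026} V.~B. Balachandran. Pay only for disagreement: Certified no-regression verdicts for model updates with matching label-complexity bounds. arXiv:2609.17560, 2026.
\bibitem{chen2017} R.~Chen, B.~Lucier, Y.~Singer, and V.~Syrgkanis. Robust optimization for non-convex objectives. In \emph{NeurIPS}, 2017.
\bibitem{chen2025} X.~Chen, B.~Wang, M.~Yang, Q.~Lin, and T.~Yang. Stochastic momentum methods for non-smooth non-convex finite-sum coupled compositional optimization. In \emph{NeurIPS}, 2025.
\bibitem{chen2019} Y.~Chen, J.~Fan, C.~Ma, and K.~Wang. Spectral method and regularized MLE are both optimal for top-$K$ ranking. \emph{Annals of Statistics}, 47(4), 2019.
\bibitem{cotter2019} A.~Cotter, H.~Jiang, M.~Gupta, S.~Wang, T.~Narayan, S.~You, and K.~Sridharan. Optimization with non-differentiable constraints with applications to fairness, recall, churn, and other goals. \emph{JMLR}, 20(172), 2019.
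\bibitem{globus2022} I.~Globus-Harris, M.~Kearns, and A.~Roth. An algorithmic framework for bias bounties. In \emph{FAccT}, 2022.
\bibitem{klein2015} P.~Klein and N.~E. Young. On the number of iterations for Dantzig--Wolfe optimization and packing-covering approximation algorithms. \emph{SIAM Journal on Computing}, 44(4), 2015.
\bibitem{li2024} G.~Li, W.~Yu, Y.~Yao, W.~Tong, Y.~Liang, Q.~Lin, and T.~Yang. A retention-centric framework for continual learning with guaranteed model developmental safety. arXiv:2410.03955, 2024.
\bibitem{liu2025} W.~Liu and Y.~Xu. A SPIDER-type stochastic subgradient method for expectation-constrained nonconvex nonsmooth optimization. arXiv:2501.19214, 2025.
\bibitem{mansour2008} Y.~Mansour, M.~Mohri, and A.~Rostamizadeh. Domain adaptation with multiple sources. In \emph{NeurIPS}, 2008.
\bibitem{narasimhan2021} H.~Narasimhan and A.~K. Menon. Training over-parameterized models with non-decomposable objectives. In \emph{NeurIPS}, 2021.
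\bibitem{radford2021} A.~Radford et al. Learning transferable visual models from natural language supervision. In \emph{ICML}, 2021.
\bibitem{rashid1998} F.~Rashid-Farrokhi, K.~J.~R. Liu, and L.~Tassiulas. Transmit beamforming and power control for cellular wireless systems. \emph{IEEE Journal on Selected Areas in Communications}, 16(8), 1998.
\bibitem{rothblum2021} G.~Rothblum and G.~Yona. Multi-group agnostic PAC learnability. In \emph{ICML}, 2021.
\bibitem{schubert2004} M.~Schubert and H.~Boche. Solution of the multiuser downlink beamforming problem with individual SINR constraints. \emph{IEEE Transactions on Vehicular Technology}, 53(1), 2004.
\bibitem{tian2021} Y.~Tian and Y.~Feng. Neyman--Pearson multi-class classification via cost-sensitive learning. arXiv:2111.04597, 2021.
\bibitem{tosh2022} C.~Tosh and D.~Hsu. Simple and near-optimal algorithms for hidden stratification and multi-group learning. In \emph{ICML}, 2022.
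\bibitem{wortsman2022} M.~Wortsman et al. Robust fine-tuning of zero-shot models. In \emph{CVPR}, 2022.
\bibitem{yan2021} S.~Yan et al. Positive-congruent training: Towards regression-free model updates. In \emph{CVPR}, 2021.
\bibitem{yang2025} M.~Yang, G.~Li, Q.~Hu, Q.~Lin, and T.~Yang. Single-loop algorithms for stochastic non-convex optimization with weakly-convex constraints. arXiv:2504.15243, 2025.
\bibitem{yates1995} R.~D. Yates. A framework for uplink power control in cellular radio systems. \emph{IEEE Journal on Selected Areas in Communications}, 13(7), 1995.
\bibitem{yuan2022} Z.~Yuan, Y.~Wu, Z.-H. Qiu, X.~Du, L.~Zhang, D.~Zhou, and T.~Yang. Provable stochastic optimization for global contrastive learning: Small batch does not harm performance. In \emph{ICML}, 2022.
\bibitem{zander1992} J.~Zander. Performance of optimum transmitter power control in cellular radio systems. \emph{IEEE Transactions on Vehicular Technology}, 41(1), 1992.
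\bibitem{zhu2023} B.~Zhu, K.~Tang, Q.~Sun, and H.~Zhang. Generalized logit adjustment: Calibrating fine-tuned models by removing label bias in foundation models. In \emph{NeurIPS}, 2023.
\end{thebibliography}

\appendix
\section{Proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:basic}}
\begin{proof}
Since $u(f;\mu)\ge\mu_k\E_kf$, Jensen's inequality gives $R_k(f;\mu)\ge\log\E_kf-\E_k\log f\ge0$. Part (b) holds because $u(r_k;\mu)=(\mu C(r))_k$. For (c), use $\log z\le z-1$ and $C(r)\one=\one$ to get
\[
\sum_k\mu_k\log\frac{(\mu C(r))_k}{\mu_k}\le\mu C(r)\one-\mu\one=0.\qedhere
\]
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:merge} and Corollary~\ref{cor:free}}
\begin{proof}
Let $Z=\sum_j(v_j/u_j)f_j$. Since $|\log Z|$ is at most a constant plus $\sum_j|\log f_j|$, formula~\eqref{eq:merge} defines a model. By the definitions of $A$ and $v$,
\[
\E_kZ=\sum_j\frac{\E_kf_j}{u_j}\,v_j=\frac{(Av)_k}{\mu_k}=\frac{v_k}{\mu_k}.
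\]
Jensen's inequality now gives
\[
L_k(q)=-\E_k\log f_k+\log\frac{u_k}{v_k}+\E_k\log Z\le-\E_k\log f_k+\log\frac{u_k}{v_k}+\log\frac{v_k}{\mu_k}=R_k(f_k;\mu).
\]
The converse is Lemma~\ref{lem:basic}(b).

In the corollary, $R_k(p_k;\mu)=L_k(p)$, so the theorem gives $L_k(q)\le\min\{L_k(p),R_k(r_k;\mu)\}$. The bound on the average follows from Lemma~\ref{lem:basic}(c), and the last statement from Lemma~\ref{lem:basic}(b).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sample}}
\begin{proof}
Write $S_k(f)=u(f;\mu)/\mu_k$, $\ell_k(f)=-\E_k\log f$ and $R_k^*=\min_iR_k(p^i_k;\mu)$. Hats denote empirical versions. Every candidate takes values in $[e^{-2B},1]$. Candidates with $l=0$ are never discarded, because $e^{-B}\le\mu_{\min}$.

For a fixed candidate $f$, $\widehat S_k(f)$ is a sum of independent terms $\mu_jf(x)/(\mu_kn_j)\in[0,1/n]$, with mean $S_k(f)$. The multiplicative Chernoff bounds give
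\begin{align}
\Pr\big(\widehat S_k(f)>(1+\eta)s\big)&\le e^{-n\eta^2/3}&&\text{if }s\ge\max\{1,S_k(f)\},\label{eq:up}\\
\Pr\big(\widehat S_k(f)<(1-\eta)S_k(f)\big)&\le e^{-n\eta^2/2}&&\text{if }S_k(f)\ge1.\label{eq:down}
\end{align}
Below we exclude $O(KNB/\eta)$ events, each of probability at most $2\exp(-2n\eta^2/(49B^2))$. For a large enough $c$, their union has probability at most $\delta$.

\emph{Step 1: a good candidate exists.} Fix $k$, let $i$ attain $R^*_k$, and put $f^{(a)}=\min\{1,ap^i_k\}$. The quantity $S_k(f^{(a)})$ is continuous in $a$. It is at most $1$ at $a=e^{-B}$ and equals $1/\mu_k\ge1$ at $a=e^B$. Choose $a$ in this range with $S_k(f^{(a)})=1$, and let $h=ap^i_k=f^{(a)}+(h-1)_+$. By Jensen's inequality and the linearity of $S_k$,
\[
\ell_k(f^{(a)})-\ell_k(h)=\E_k\log\big(1+(h-1)_+\big)\le\log\big(1+S_k((h-1)_+)\big)=\log S_k(h).
\]
Thus $\ell_k(f^{(a)})\le R_k(h;\mu)=R^*_k$. Rounding $a$ down to the grid gives a candidate $f^\circ$ with $S_k(f^\circ)\le1$ and $\ell_k(f^\circ)\le R^*_k+\eta$.

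\emph{Step 2: the selected scores.} By~\eqref{eq:up}, we may assume that $f^\circ$ is not discarded. Since $(1-\eta)(1+3\eta)\ge1+\eta$, by~\eqref{eq:down} we may assume that every candidate with $S_k(f)>1+3\eta$ is discarded. By Hoeffding's inequality, we may assume that $|\hat\ell_k(f)-\ell_k(f)|\le\eta$ for all candidates. Then for every $k$,
\begin{equation}\label{eq:selected}
S_k(f_k)\le1+3\eta,\qquad\ell_k(f_k)\le R^*_k+3\eta.
\end{equation}
From now on we condition on the first sample, and hats refer to the second.

\emph{Step 3: the linear system.} Let $Q=e^{-5\eta}\widehat M$. By~\eqref{eq:up} and~\eqref{eq:selected}, we may assume that $(\mu\widehat M)_k/\mu_k=\widehat S_k(f_k)\le e^{4\eta}$ for all $k$. Call this event $\mathcal E$. On $\mathcal E$ we have $\mu Q\le e^{-\eta}\mu$, so $Q$ has spectral radius less than one. Hence
\[
w=\sum_{t\ge0}Q^t\one\ge\one,\qquad\mu w\le\frac1{1-e^{-\eta}}\le\frac2\eta,\qquad\sum_jw_j\le W:=\frac{2}{\eta\mu_{\min}}.
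\]
Note that $\log W\le B+\log22\le5B$. Put $Z_k=\sum_jw_jf_j/w_k$. Then $Z_k\le W$ and $\widehat\E_kZ_k=(\widehat Mw)_k/w_k\le e^{5\eta}$. Therefore
\begin{equation}\label{eq:emp}
L_k(\hat q)=\ell_k(f_k)+\E_k\log Z_k,\qquad\widehat\E_k\log Z_k\le5\eta.
\end{equation}

\emph{Step 4: leaving one class out.} We show that $Z_k$ depends on the class-$k$ examples through a single number. Leave-one-out arguments for stationary vectors have been used before, for instance in~\cite{chen2019}. Fix $k$ and condition on the second sample of all other classes, but not on $\mathcal E$. This fixes every row of $Q$ except row $k$.

Let $Q'$ be $Q$ with row and column $k$ removed. If $Q'$ has spectral radius at least one, then so does $Q$, and $\mathcal E$ fails. Otherwise, define the fixed nonnegative vectors
\[
\alpha=(I-Q')^{-1}\one,\qquad\beta=(I-Q')^{-1}(Q_{jk})_{j\ne k}.
\]
For $s\in[1,W]$, define
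\[
\psi_s(x)=\log\min\Big\{W,\ f_k(x)+\sum_{j\ne k}\Big(\frac{\alpha_j}s+\beta_j\Big)f_j(x)\Big\}.
\]
These functions take values in $[-2B,5B]$ and are $1$-Lipschitz in $\log s$. By Hoeffding's inequality, we may assume that $\E_k\psi_s\le\widehat\E_k\psi_s+\eta$ at each of the at most $5B/\eta+1$ points $s=e^{l\eta}$ in $[1,W]$. Then $\E_k\psi_s\le\widehat\E_k\psi_s+3\eta$ for all $s\in[1,W]$.

On $\mathcal E$, the rows $j\ne k$ of $w=\one+Qw$ give $w_j=\alpha_j+\beta_jw_k$. Also $w_k\in[1,W]$, and so $\log Z_k=\psi_{w_k}$. With~\eqref{eq:selected} and~\eqref{eq:emp}, we obtain
\[
L_k(\hat q)\le R^*_k+3\eta+5\eta+3\eta=R^*_k+\epsilon.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:weights}}
\begin{proof}
Let $C=C(p)$. Start a walk at a uniformly random class. Before each step, stop with probability $\epsilon$. Otherwise draw $x$ from the current class and move to a class sampled from $p(x)$. A walk uses fewer than $1/\epsilon$ examples in expectation. The law $\pi$ of its endpoint satisfies $\pi=(\epsilon/K)\one^\top+(1-\epsilon)\pi C$. Thus $\pi_k\ge\epsilon/K$ and $\pi C\le\pi/(1-\epsilon)$.

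Let $\mu$ be the endpoint frequencies of $\lceil3K\epsilon^{-3}\log(2K/\delta)\rceil$ independent walks. By the Chernoff bounds, $(1-\epsilon)\pi\le\mu\le(1+\epsilon)\pi$ with probability at least $1-\delta$. In that case $\mu_{\min}\ge\epsilon/(2K)$ and, since $\epsilon\le1/2$,
\[
\mu C\le\frac{1+\epsilon}{(1-\epsilon)^2}\,\mu\le e^{4\epsilon}\mu.
\]
Lemma~\ref{lem:basic}(b) completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:global}}
\begin{proof}
(a) By~\eqref{eq:R}, for every score $f$ and all weights $\mu'\le\mu$,
\begin{equation}\label{eq:mono}
R_k(f;\mu')\le R_k(f;\mu)+\log(\mu_k/\mu'_k).
\end{equation}
We prove by induction that $R_k(f^{t-1}_k;\mu^t)\le c_k$ for $k=1,\dots,m$. For $t=1$, equality holds by Lemma~\ref{lem:basic}(b). Suppose that the claim holds at $t$. The selection step ensures that the surplus
\[
s^t_k:=c_k-R_k(f^t_k;\mu^t)
\]
is nonnegative. Since $\mu^{t+1}_k=\mu^t_ke^{-s^t_k}$, we have $\mu^{t+1}\le\mu^t$. Then~\eqref{eq:mono} gives $R_k(f^t_k;\mu^{t+1})\le R_k(f^t_k;\mu^t)+s^t_k=c_k$, which completes the induction.

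Theorem~\ref{thm:merge} now gives $L_k(q^t)\le c_k$ for $k\ge1$, and $L_0(q^t)\le V_t$. Also $V_1\le R_0(p_0;\mu^1)=L_0(p)$. The target weight is always one, so~\eqref{eq:mono} gives $V_{t+1}\le R_0(f^t_0;\mu^{t+1})\le V_t$.

(b) By the selection step and Lemma~\ref{lem:basic}(c),
\[
V_t+\sum_{k=1}^m\mu^t_k(c_k-s^t_k)=\sum_{k=0}^m\mu^t_kR_k(f^t_k;\mu^t)\le\sum_{k=0}^m\mu^t_kR_k(r^t_k;\mu^t)\le\sum_{k=0}^m\mu^t_kL_k(r^t).
\]
That is, $V_t\le\Lambda(r^t;\mu^t)+\sum_{k\ge1}\mu^t_ks^t_k$. Lemma~\ref{lem:basic}(a) gives $s^t_k\le c_k$. For $s\ge0$, the inequality $e^{-s}\le1/(1+s)$ gives $s\le(1+s)(1-e^{-s})$. Hence $\mu^t_ks^t_k\le(1+c_k)(\mu^t_k-\mu^{t+1}_k)$. With $G_t=\sum_{k\ge1}(1+c_k)\mu^t_k\ge0$, we obtain
\begin{equation}\label{eq:key}
V_t\le\Lambda(r^t;\mu^t)+G_t-G_{t+1}.
\end{equation}
Average over $t$, and use $G_1=G$ and $L_0(q^T)\le V_T\le V_t$.

(c) The Lagrangian and the weighted loss differ by a term that does not depend on the model. Therefore
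\[
\Lambda(r^t;\mu^t)\le\Lambda(r^*;\mu^t)+\xi\le L_0(r^*)+\xi-\gamma\sum_{k=1}^m\mu^t_k\le L_0(r^*)+\xi-\frac{\gamma}{\bar c}\,G_t.
\]
Let $\Delta=V_T-L_0(r^*)-\xi$. There is nothing to prove unless $\Delta>0$. By~\eqref{eq:key} and $V_T\le V_t$,
\[
0\le G_{t+1}\le(1-\gamma/\bar c)\,G_t-\Delta\qquad\text{for }t=1,\dots,T.
\]
Here $\gamma<\bar c$, because losses are nonnegative. Dropping the factor $1-\gamma/\bar c$ and summing gives $T\Delta\le G$. Dropping $\Delta$ for $t<T$ gives $\Delta\le(1-\gamma/\bar c)^TG\le Ge^{-\gamma T/\bar c}$. The bound in terms of $\mathrm{OPT}$ follows by taking $\gamma=0$ and the infimum over safe $r^*\in\cP$.
\end{proof}

\subsection{Proofs of Propositions~\ref{prop:heads} and~\ref{prop:single}}
\begin{proof}[Proof of Proposition~\ref{prop:heads}]
Fix $\theta$ and write $\rho_k(a_k)=R_k(f_k;\mu)$. This is an affine function plus the logarithm of the Laplace transform of a finite measure with bounded support. So it is convex and differentiable. Moreover, $\rho_k(0)=L_k(p)$ and $\nabla_{a_k}F=\nu_k\nabla\rho_k(a_k)$. Theorem~\ref{thm:merge} and convexity give
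\[
L_k(q)-L_k(p)\le\rho_k(a_k)-\rho_k(0)\le\langle a_k,\nabla\rho_k(a_k)\rangle.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:single}]
Suppose that $\Phi(r)<\infty$. Since $C_{+0}$ is positive, the vector $\mu_+=\sum_{t\ge0}C_{0+}D(C_{++}D)^t$ is finite. It is positive and satisfies $\mu_+=(C_{0+}+\mu_+C_{++})D$. With $\mu=(1,\mu_+)$, this reads $(\mu C)_k/\mu_k=e^{c_k-L_k(r)}$ for $k\ge1$. Lemma~\ref{lem:basic}(b) then gives $R_k(r_k;\mu)=c_k$ for $k\ge1$, and $R_0(r_0;\mu)=\Phi(r)$. The model $\Merge(r_0,\dots,r_m;\mu)$ is a re-biasing of $r$, and Theorem~\ref{thm:merge} proves the first claim.

If $r$ is safe, the entries of $D$ are at most one. The argument of the logarithm in~\eqref{eq:Phi} is then at most the probability that the chain $C$, started at class $0$, ever returns there. Thus $\Phi(r)\le L_0(r)$. The two claims give $\mathrm{OPT}\le\inf_{\cP}\Phi$ and $\inf_{\cP}\Phi\le\mathrm{OPT}$, respectively.
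\end{proof}

\subsection{Proof of Theorem~\ref{thm:only}}
\begin{proof}
The function $\chi=-1/\phi'$ is positive, continuous and strictly increasing, so its range is an open interval. Let $U$ be the set of $(s,t)\in(0,1)^2$ for which some $t'\in(0,1)$ satisfies
\begin{equation}\label{eq:chi}
\frac{s}{\chi(s)}\,\chi(t)+\frac{1-s}{\chi(1-s)}\,\chi(t')=1.
\end{equation}
This set is open and contains the diagonal. We first show that $t'=1-t$ on $U$.

Put $(s_0,s_1)=(s,1-s)$, $(t_0,t_1)=(t,t')$ and $z_k=s_k\chi(t_k)/\chi(s_k)$, so that $z_0+z_1=1$. Let the input be $x'$ with probability $\tau>0$ and $x$ otherwise. Let the posterior probability $\pi_k$ of class $k$ be $s_k$ at $x$ and $z_k$ at $x'$. This defines $P_0$ and $P_1$, with class proportions $\mu_k=(1-\tau)s_k+\tau z_k$. Write $\E$ for the expectation over the input. Consider the equation
\[
\chi(y)\Big/\chi\Big(\frac{\mu_k-\tau y}{1-\tau}\Big)=\frac{z_k}{s_k}.
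\]
At $\tau=0$ the left side is strictly increasing in $y$, and $y=t_k$ is a root. By the intermediate value theorem, for small $\tau$ there is a root $y_k$, with $y_k\to t_k$ as $\tau\to0$. Define $f_k(x')=y_k$ and $f_k(x)=(\mu_k-\tau y_k)/(1-\tau)$. Then $f_k$ takes values in $(0,1)$, $\E f_k=\mu_k$, and $\pi_k/\chi(f_k)$ is a positive constant $\lambda_k$.

The models $(f_0,1-f_0)$ and $(1-f_1,f_1)$ are $\mu$-balanced. Let $q$ be the model given by the hypothesis. By convexity,
\[
0\ge\E\big[\pi_k(\phi(q_k)-\phi(f_k))\big]\ge\E\big[\pi_k\phi'(f_k)(q_k-f_k)\big]=\lambda_k(\mu_k-\E q_k),
\]
and the second inequality is strict unless $q_k=f_k$. Since $\sum_k(\mu_k-\E q_k)=0$, we must have $q_k=f_k$ for both classes. Hence $y_0+y_1=1$, and letting $\tau\to0$ gives $t'=1-t$.

Now take an open interval $I$ with $I\times I\subseteq U$, and write~\eqref{eq:chi} for two distinct values $t\in I$. The ratio $\chi(t)/\chi(1-t)$ is strictly increasing, so these two linear equations determine $s/\chi(s)$, with the same value for all $s\in I$. Thus $s/\chi(s)=-s\phi'(s)$ is locally constant, and therefore constant on $(0,1)$.
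\end{proof}

\subsection{Proof of Theorem~\ref{thm:acc}}
\begin{proof}
\emph{Upper bound.} Let $i_k$ attain $e_k$. Put $J(x)=\{k:g^{i_k}(x)=k\}$ and $M_{jk}=P_j(k\in J(x))$. Then $\mu M=\mu$ and $M_{kk}=1-e_k$. For $\kappa\in(0,1)$, the vector $w=\sum_{t\ge0}(\kappa M)^t\one$ is finite and positive, and $Mw\le w/\kappa$.

Predict $j\in J(x)$ with probability proportional to $w_j^2$, and predict class $0$ if $J(x)$ is empty. If $k\in J(x)$, the probability of predicting another class is at most
\[
\sum_{j\in J(x)\setminus\{k\}}\frac{w_j^2}{w_j^2+w_k^2}\le\sum_{j\in J(x)\setminus\{k\}}\frac{w_j}{2w_k}.
\]
So the error on class $k$ is at most
\[
e_k+\sum_{j\ne k}\frac{M_{kj}w_j}{2w_k}\le e_k+\frac12\Big(\frac1\kappa-1+e_k\Big).
\]
The randomized rules that depend only on $J(x)$ form a compact set, and each class error is continuous on it. A limit point as $\kappa\to1$ has error at most $\frac32e_k$ on every class.

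\emph{Lower bound.} Let $K=2h$ and take uniform weights. The inputs are $x_0,\dots,x_{h-1}$ and $y_0,\dots,y_{h-1}$. Classes $2i$ and $2i+1$ both put mass $1/2$ on $x_i$ and mass $1/K$ on every $y_l$. Define
\[
g^1(x_i)=g^2(y_i)=2i,\qquad g^1(y_i)=g^2(x_i)=2i+1.
\]
The masses that the classes put on any one input sum to one, and each classifier predicts each class at exactly one input. So both classifiers are balanced, and $e_k=1/2$ for all $k$.

For any randomized classifier, each $x_i$ contributes at most $1/2$ to the sum of the class accuracies, and each $y_i$ contributes at most $1/K$. That sum is at most $K/4+1/2$. Hence some class has error at least $\frac34-\frac1{2K}=(\frac32-\frac1K)e_k$.
\end{proof}

\end{document}
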